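\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Gg}{\mathsf{G}}
\newcommand{\Ss}{\mathsf{S}}
\newcommand{\Tt}{\mathsf{T}}
\newcommand{\Dd}{\mathcal{D}}
\newcommand{\Sinf}{\mathbb{S}^{\infty}}
\newcommand{\win}{\mathsf{win}_0}
\newcommand{\ext}[1]{\llbracket #1\rrbracket}
\newcommand{\tA}{\mathbf{A}}
\newcommand{\tW}{\mathbf{W}}
\newcommand{\tY}{\mathbf{Y}}
\newcommand{\tZ}{\mathbf{Z}}
\DeclareMathOperator{\lfp}{\mathbf{lfp}}
\DeclareMathOperator{\gfp}{\mathbf{gfp}}
\DeclareMathOperator{\WinStrat}{WinStrat}
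\DeclareMathOperator{\Ch}{Ch}

\title{The Sum-of-Strategies Theorem for Büchi Games:\\ A Short Proof by Capping Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the Sum-of-Strategies Theorem of Grädel, Lücking and Naaf. The theorem concerns finite Büchi games whose edges carry values from a commutative, absorptive, fully-continuous semiring. It states that the fixed-point formula for the winning region evaluates to the sum of the values of the absorption-dominant winning strategies. The known proof goes through model-checking games for fixed-point logic and the universal semiring of absorptive polynomials. We argue directly in the given semiring. The idea is to cap all exponents in the sum at a number $N$. Every winning strategy falls below the capped sum on a \emph{finite} part of its tree, and a greedy construction then shows that the fixed point lies below the capped sum as well.
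\end{abstract}

\section{Introduction}

In a Büchi game, two players move a token through a finite graph, and Player~0 tries to visit a target set infinitely often. The positions from which this is possible are defined by a formula $\win(x)$ that nests a least fixed point inside a greatest one. Semiring semantics, which originates in the provenance analysis of database queries \cite{GKT07}, evaluates this formula with edge labels from a semiring in place of truth values. A strategy has a value too: the product of the labels of all edges in its tree.

Grädel, Lücking and Naaf \cite[Theorem~22]{GLN21} proved that these two valuations fit together. If the semiring is commutative, absorptive and fully continuous, and only the edges of the game are labelled, then the value of $\win(v)$ is the sum of the values of the \emph{absorption-dominant} winning strategies from $v$, those whose multiset of moves is minimal. This Sum-of-Strategies Theorem is the basis of their strategy analysis. It continues work of Grädel and Tannen \cite{GT20} on reachability and safety games, where absorption-dominant strategies were introduced.

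The difficult half of the theorem is that the fixed point is not too large. The proof in the journal version \cite{GLN24} relies on a more general theorem of Dannert, Grädel, Naaf and Tannen \cite{DGNT21} about model-checking games for the fixed-point logic LFP. That theorem is first established in the semiring $\Sinf[X]$ of generalized absorptive polynomials, by matching the stages of a fixed-point iteration with truncated strategies. Different stages may be witnessed by different strategies, so a \emph{puzzle lemma} is needed, which finds a repeatable piece in a sufficiently deep truncation and assembles an infinite strategy from it. The universal property of $\Sinf[X]$ then transfers the result to other semirings. Naaf's treatment of a single greatest fixed point, without any alternation, takes the same steps \cite[Section~3]{Naaf21}. We are not aware of an earlier proof that avoids them.

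Our proof uses no model-checking games, absorptive polynomials or puzzle lemma, and it never iterates the greatest fixed point. It has three short steps.

\smallskip\noindent\textbf{From strategies to the fixed point.}
The suprema of the values of winning strategies form a post-fixed point. Hence no winning strategy from $v$ has a value that fails to lie below that of $\win(v)$.

\smallskip\noindent\textbf{From the fixed point to a strategy.}
If the value of $\win(v)$ is not below a bound $\beta$, we grow one winning strategy, leaf by leaf, such that none of its finite parts has a value below $\beta$.

\smallskip\noindent\textbf{Capping the exponents.}
We take for $\beta$ the sum of strategies with all exponents capped at $N$. Every winning strategy does have a finite part below this bound, so the value of $\win(v)$ is below it too. Since finitely many summands suffice, we can let $N$ tend to infinity.

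\smallskip
Our contribution is the combination of the last two steps. The other ingredients are familiar. The first step is ordinary coinduction. The ranks used in the second are the signatures of Streett and Emerson \cite{SE89}. Versions for general lattices appear in \cite{HSC16,BKMP19}, and König and Messing \cite{KM26} also trace a failed upper bound down the stages of a least fixed point. The use of Dickson's Lemma for edge profiles comes from \cite{GLN21}, and Section~\ref{sec:minimal} adapts an exchange argument from that paper. The only results we use without proof are the lemmas of Dickson and König and the fixed-point theorems of Knaster--Tarski and Kleene.

\section{Büchi Games and Strategy Trees}

We use the setting of \cite{GLN21}. Throughout, $\Gg=(V,V_0,V_1,E,F)$ is a Büchi game. The finite set $V$ of positions is partitioned into $V_0$ and $V_1$, owned by Players~0 and~1. The moves are $E\subseteq V\times V$, and $F\subseteq V$ is the target set. Each position $u$ has a non-empty set $uE$ of successors. A play is an infinite path, and Player~0 wins it if it visits $F$ infinitely often.

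To treat the positions of both players alike, we call $C\subseteq uE$ a \emph{choice at $u$} if either $u\in V_0$ and $|C|=1$, or $u\in V_1$ and $C=uE$. Let $\Ch(u)$ be the set of choices at $u$.

\begin{definition}
A \emph{tree from $v$} is a non-empty, prefix-closed set of finite paths in $\Gg$ starting at $v$. A node $\rho u$ is an \emph{occurrence} of its last position $u$, and its \emph{depth} is its number of moves. A \emph{strategy from $v$} is a tree $\Ss$ from $v$ such that $\{w \mid \rho uw\in\Ss\}\in\Ch(u)$ for all $\rho u\in\Ss$. It is \emph{winning} if Player~0 wins all its infinite branches, and $\WinStrat(v)$ is the set of winning strategies from $v$. A \emph{finite part} of $\Ss$ is a finite tree $\Tt\subseteq\Ss$.
\end{definition}

The subtree below an occurrence of $w$ in a winning strategy is a winning strategy from $w$.

\begin{example}\label{ex:game}
Our running example is taken from \cite{GLN21}. Let $V=V_0=\{v,w\}$, $E=\{vv,vw,ww\}$ and $F=\{w\}$. A winning strategy from $v$ takes the loop $vv$ finitely often and then moves to $w$. The only other strategy loops at $v$ forever and loses.
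\end{example}

\section{Minimal Winning Strategies}\label{sec:minimal}

Strategies are compared by counting how often they use each move.

\begin{definition}
For a tree $\Tt$ and an edge $e=uw$, let $\#_e(\Tt)\in\N\cup\{\infty\}$ be the number of nodes of the form $\rho uw$ in $\Tt$. The \emph{edge profile} of $\Tt$ is $(\#_e(\Tt))_{e\in E}$, and profiles are ordered pointwise. A strategy $\Ss'$ \emph{absorbs} $\Ss$ if $\#_e(\Ss')\le\#_e(\Ss)$ for all $e\in E$. A strategy from $v$ is \emph{absorption-dominant} if its profile is minimal among all strategies from $v$.
\end{definition}

Dickson's Lemma \cite{Dickson13} says that every set $M\subseteq(\N\cup\{\infty\})^E$ has finitely many minimal elements, and that each element of $M$ lies above one of them. (To obtain this from the usual statement for $\N^k$, split $M$ according to which coordinates are infinite.)

If dominance referred to winning strategies only, the next proposition would be just Dickson's Lemma. The definition in \cite{GLN21} also admits losing competitors, so we check that they make no difference. As in \cite[Proposition~9]{GLN21}, we exchange the infinitely repeated moves for a positional strategy, obtained here by the usual attractor argument.

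\begin{proposition}\label{prop:basis}
For every position $v$ there is a finite set $\Dd\subseteq\WinStrat(v)$ of absorption-dominant strategies such that every winning strategy from $v$ is absorbed by a member of $\Dd$.
\end{proposition}

\begin{proof}
Apply Dickson's Lemma to the profiles of the winning strategies from $v$, and let $\Dd$ contain one winning strategy for each minimal profile. Fix $\Ss\in\Dd$. To see that $\Ss$ is absorption-dominant, it suffices to show that every strategy from $v$ that absorbs $\Ss$ is winning.

Let $I=\{e\mid\#_e(\Ss)=\infty\}$. Choose $d$ such that $\Ss$ uses only edges from $I$ at nodes of depth at least $d$, and call these nodes \emph{deep}. For $\rho\in\Ss$, let $h(\rho)$ be the least $n\ge0$ such that every infinite branch of $\Ss$ starting at $\rho$ meets $F$ within $n$ moves. It exists by König's Lemma, since $\Ss$ is winning and finitely branching.

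Let $U$ be the set of positions with a deep occurrence. For $u\in U$, pick a deep occurrence $\rho_u$ that minimizes $h$, and let $C_u\subseteq U$ be the choice that $\Ss$ makes there. Put $J=\{uw\mid u\in U,\ w\in C_u\}\subseteq I$. If $uw\in J$ and $u\notin F$, then $h(\rho_w)\le h(\rho_uw)<h(\rho_u)$. Hence
\begin{equation}\label{eq:J}
\text{every play that eventually uses only edges from $J$ is won by Player~0.}
\end{equation}

Let $\Ss'$ agree with $\Ss$ down to depth $d$ and choose $C_u$ at every occurrence of $u$ of depth at least $d$. It is winning by \eqref{eq:J}. It absorbs $\Ss$, because edges outside $I$ occur equally often in both. By minimality, the two profiles are equal. So every edge in $I$ occurs infinitely often in $\Ss'$, which gives $I=J$. Any strategy that absorbs $\Ss$ therefore has only finitely many occurrences of edges outside $J$, and is winning by \eqref{eq:J}.
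\end{proof}

\section{The Essentials of Semiring Semantics}

\subsection{Semirings}

\begin{definition}
A commutative semiring $(\K,+,\cdot,0,1)$ is \emph{absorptive} if $a+ab=a$ for all $a,b\in\K$. It is then idempotent and is partially ordered by $a\le b\iff a+b=b$. It is \emph{fully continuous} if this order is a complete lattice and, for every $a\in\K$, the maps $y\mapsto a+y$ and $y\mapsto ay$ preserve suprema $\bigsqcup$ and infima $\bigsqcap$ of non-empty chains.
\end{definition}

From now on, $\K$ is commutative, absorptive and fully continuous. Both operations are monotone, $0$ is the least element, and $ab\le a$. The sum $a+b$ is the supremum of $a$ and $b$, and the sum of an arbitrary set is understood as its supremum. We use continuity in the following standard form.

\begin{lemma}\label{lem:cont}
Every polynomial function $\K^k\to\K$ preserves suprema of increasing sequences and infima of decreasing sequences.
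\end{lemma}

\begin{proof}
By induction on the polynomial, it suffices to consider $\circ\in\{+,\cdot\}$. For decreasing sequences,
\[
\Big(\bigsqcap_m a_m\Big)\circ\Big(\bigsqcap_n b_n\Big)=\bigsqcap_m\bigsqcap_n\,(a_m\circ b_n)=\bigsqcap_n\,(a_n\circ b_n),
\]
since $a_m\circ b_n\ge a_\ell\circ b_\ell$ for $\ell=\max(m,n)$. Increasing sequences are treated dually.
\end{proof}

The powers $1=a^0\ge a^1\ge\cdots$ decrease, and $a^\infty$ denotes their infimum. Thus
\begin{equation}\label{eq:power}
a^m=\bigsqcap_{N\in\N}a^{\min(m,N)}\qquad\text{for all } m\in\N\cup\{\infty\}.
\end{equation}
By Lemma~\ref{lem:cont}, the law $a^ma^n=a^{m+n}$ extends to infinite exponents.

We also recall two facts about a monotone map $f$ on a complete lattice. By the Knaster--Tarski Theorem \cite{Tarski55}, its least fixed point $\lfp(f)$ is the least $a$ with $f(a)\le a$, and its greatest fixed point $\gfp(f)$ is the greatest $a$ with $a\le f(a)$. By Kleene's Theorem, if $f$ preserves suprema of increasing sequences, then $\lfp(f)$ is the supremum of the increasing sequence $\bot,f(\bot),f(f(\bot)),\dots$

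\subsection{The Formula and Its Value}

In negation normal form, the formula of \cite{GLN21} reads
\begin{align*}
\win(x)&=\Big[\gfp Yy.\ \big[\lfp Zz.\ (Fz\land\psi(Y,z))\lor(\neg Fz\land\psi(Z,z))\big](y)\Big](x),\\
\psi(R,z)&=\big(V_0z\land\exists w\,(Ezw\land Rw)\big)\lor\big(V_1z\land\forall w\,(\neg Ezw\lor(Ezw\land Rw))\big).
\end{align*}

\begin{definition}
An \emph{edge-tracking} $\K$-interpretation $\pi$ assigns an arbitrary value $x_{uw}=\pi(Euw)\in\K$ to each edge $uw\in E$. Every other literal receives its truth value in $\Gg$, as $0$ or $1$. The \emph{value} of a tree $\Tt$, and in particular of a strategy, is
\[
\pi\ext{\Tt}=\prod_{e\in E}x_e^{\#_e(\Tt)}.
\]
\end{definition}

Formulae are evaluated by reading $\lor,\exists$ as sums and $\land,\forall$ as products. Fixed points are taken in $\K^V$, ordered pointwise. If $R$ is interpreted by $\tA=(A_w)_{w\in V}\in\K^V$, then $\psi(R,u)$ has the value
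\[
P_u(\tA)=\sum_{C\in\Ch(u)}\ \prod_{w\in C}x_{uw}A_w .
\]
Consequently $\pi\ext{\win(v)}=Y^*_v$, where
\[
\Phi_{\tY}(\tZ)_u=\begin{cases}P_u(\tY)&\text{if }u\in F,\\ P_u(\tZ)&\text{if }u\notin F,\end{cases}
\qquad \tZ^*(\tY)=\lfp(\Phi_{\tY}),\qquad \tY^*=\gfp(\tZ^*).
\]
Here $\tZ^*$ is monotone, because $\Phi_{\tY}(\tZ)$ is monotone in both arguments.

\section{The Sum of Strategies}

We can now state the theorem. The objects $\Gg$, $\K$ and $\pi$ remain fixed for the whole section.

\begin{theorem}[Sum of Strategies, \cite{GLN21}]\label{thm:main}
Let $v$ be a position in a finite Büchi game $\Gg$, let $\K$ be a commutative, absorptive, fully-continuous semiring, and let $\pi$ be an edge-tracking $\K$-interpretation. Then
\[
\pi\ext{\win(v)}=\sum\big\{\pi\ext{\Ss}\ \big|\ \Ss\in\WinStrat(v)\text{ is absorption-dominant}\big\}.
\]
\end{theorem}

\subsection{From Strategies to the Fixed Point}

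\begin{proposition}\label{prop:lower}
If $\Ss\in\WinStrat(v)$, then $\pi\ext{\Ss}\le Y^*_v$.
\end{proposition}

\begin{proof}
Let $W_u=\bigsqcup\{\pi\ext{\Ss}\mid\Ss\in\WinStrat(u)\}$ for $u\in V$, and let $\tZ=\tZ^*(\tW)$. We show $\tW\le\tZ$, which implies $\tW\le\tY^*$ by the Knaster--Tarski Theorem.

Call a strategy $\Ss\in\WinStrat(u)$ \emph{bad} if $\pi\ext{\Ss}\not\le Z_u$. If $\Ss$ makes the choice $C$ at its root and continues with $\Ss_w\in\WinStrat(w)$ for $w\in C$, then
\[
\pi\ext{\Ss}=\prod_{w\in C}x_{uw}\,\pi\ext{\Ss_w}.
\]
If $u\in F$, this is at most $P_u(\tW)=Z_u$. If $u\notin F$ and no $\Ss_w$ is bad, it is at most $P_u(\tZ)=Z_u$. So a bad strategy starts outside $F$ and has a bad substrategy $\Ss_w$. Following bad substrategies gives a branch that never visits $F$, which a winning strategy cannot have. Hence no strategy is bad.
\end{proof}

\subsection{From the Fixed Point to a Strategy}

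For the converse we use only this: if a supremum is not below $\beta$, then one of its terms is not below $\beta$. This selects the moves of a strategy one at a time.

\begin{proposition}\label{prop:greedy}
Let $\beta\in\K$ with $Y^*_v\not\le\beta$. Then there is a strategy $\Ss\in\WinStrat(v)$ such that $\pi\ext{\Tt}\not\le\beta$ for every finite part $\Tt$ of $\Ss$.
\end{proposition}

\begin{proof}
Let $\tZ^{(0)}=\mathbf 0$ and $\tZ^{(r+1)}=\Phi_{\tY^*}(\tZ^{(r)})$. By Lemma~\ref{lem:cont} and Kleene's Theorem, these stages increase to $\tZ^*(\tY^*)=\tY^*$. We build finite trees $\Tt_0\subseteq\Tt_1\subseteq\cdots$ from $v$. Each node $\rho$ receives a \emph{rank} $r(\rho)\in\N$ when it is created, and we maintain the invariant
\begin{equation}\label{eq:inv}
\pi\ext{\Tt_i}\cdot\prod_{\rho u\text{ leaf of }\Tt_i}Z_u^{(r(\rho u))}\ \not\le\ \beta .
\end{equation}
The tree $\Tt_0$ consists of the root $v$, with a rank $r$ such that $Z^{(r)}_v\not\le\beta$.

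Given $\Tt_i$, take a leaf $\rho u$ of least depth and let $r$ be its rank. Write the left-hand side of \eqref{eq:inv} as $c\cdot Z^{(r)}_u$, where $c$ collects all other factors. This product is not $0$, so $r>0$. We first find $s\in\N$ with $c\cdot P_u(\tZ^{(s)})\not\le\beta$.
\begin{itemize}
\item If $u\notin F$, then $Z^{(r)}_u=P_u(\tZ^{(r-1)})$, and we take $s=r-1$.
\item If $u\in F$, then $c\cdot Z^{(r)}_u=c\cdot P_u(\tY^*)=\bigsqcup_s c\cdot P_u(\tZ^{(s)})$ by Lemma~\ref{lem:cont}, so some $s$ will do.
\end{itemize}
By distributivity, there is then a choice $C\in\Ch(u)$ with
\[
c\cdot\prod_{w\in C}x_{uw}Z^{(s)}_w\ \not\le\ \beta .
\]
Obtain $\Tt_{i+1}$ by adding the children $\rho uw$ for $w\in C$, all with rank $s$. The last display is exactly \eqref{eq:inv} for $\Tt_{i+1}$.

There are finitely many paths of each depth, so every leaf is eventually extended, and $\Ss=\bigcup_i\Tt_i$ is a strategy. The rank drops on every move from a position outside $F$. Hence no branch avoids $F$ from some point on, and $\Ss$ is winning. Finally, every finite part $\Tt$ lies in some $\Tt_i$. As multiplication is decreasing, $\pi\ext{\Tt}$ is at least the left-hand side of \eqref{eq:inv}, so $\pi\ext{\Tt}\not\le\beta$.
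\end{proof}

\begin{example}\label{ex:viterbi}
Evaluate the game of Example~\ref{ex:game} in the Viterbi semiring $([0,1],\max,\cdot,0,1)$, with $x_{vv}=x_{ww}=1$ and $x_{vw}=\frac12$. The stages $(Z_v^{(r)},Z_w^{(r)})$ are $(0,0)$, $(0,1)$ and $(\frac12,1)=\tY^*$. Since $x_{vv}Y^*_v=Y^*_v$, the values $\tY^*$ alone would permit looping at $v$ forever. The ranks prevent this. For $\beta=\frac14$ and a root of rank $2$, the loop gives $x_{vv}Z^{(1)}_v=0$, so the construction moves to $w$.
\end{example}

\subsection{Capping the Exponents}

A bound that fails on all finite parts of a strategy may still hold for the whole. If we change $x_{ww}$ to $\frac12$ in Example~\ref{ex:viterbi}, every winning strategy has value $0$, although its finite parts have positive values. We therefore apply Proposition~\ref{prop:greedy} to slightly larger bounds, which every winning strategy reaches after finitely many moves.

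\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:lower}, the sum is at most $Y^*_v$. For the converse, take the finite set $\Dd$ from Proposition~\ref{prop:basis} and put
\[
\beta_N=\sum_{\Ss'\in\Dd}\ \prod_{e\in E}x_e^{\min(\#_e(\Ss'),N)}\qquad\text{for }N\in\N.
\]
Every $\Ss\in\WinStrat(v)$ is absorbed by some $\Ss'\in\Dd$. So $\Ss$ has a finite part $\Tt$ with at least $\min(\#_e(\Ss'),N)$ occurrences of each edge $e$, and this part satisfies $\pi\ext{\Tt}\le\beta_N$. By Proposition~\ref{prop:greedy}, we must have $Y^*_v\le\beta_N$. This holds for all $N$. Since $\Dd$ and $E$ are finite, Lemma~\ref{lem:cont} and \eqref{eq:power} give
\[
Y^*_v\ \le\ \bigsqcap_{N\in\N}\beta_N\ =\ \sum_{\Ss'\in\Dd}\pi\ext{\Ss'} .
\]
All members of $\Dd$ are winning and absorption-dominant, so the right-hand side is at most the sum in the theorem.
\end{proof}

\section{Conclusion}

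We have proved the Sum-of-Strategies Theorem for finite Büchi games under the hypotheses of \cite{GLN21}, without leaving the given semiring. The earlier approach describes each stage of the greatest fixed point by truncated strategies, and must then combine infinitely many unrelated truncations into one strategy. With the bound $\beta_N$ fixed in advance, a single growing tree suffices, and the only infimum left to compute is that of a finite sum of monomials.

The theorem of \cite{DGNT21} covers all LFP-formulae, and we have not reproved it. A natural next step is to replace our ranks by tuples of ordinals and apply the same method to parity games.

\end{document}
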